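# The exact price of confidence in PAC-learning halfspaces with respect to the uniform distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

For all $\varepsilon$ below an absolute constant, we determine the sample complexity of $(\varepsilon,\delta)$-learning halfspaces in $n$ dimensions under the uniform distribution to within a factor $1+o(1)$ in two ranges: $e^{-cn}\le\delta\le1/2$ with $n\to\infty$, and $\log(1/\delta)/n\to\infty$. In the first range the answer is an explicit one-parameter minimization, and a convex program attains it. The lower bounds hold for all learners, proper or not.

*Keywords:* Sample complexity; PAC-learning; Halfspaces; Error exponents; Kac–Rice formula

## 1. Introduction

A PAC learner [22] sees random points labeled by an unknown member of a known class. With probability at least $1-\delta$, it must return a hypothesis that mislabels a fresh point with probability at most $\varepsilon$. Here the points are uniform on the unit sphere of $\mathbb R^n$, and the class consists of the halfspaces through the origin. Write $m^*$ for the least number of examples that suffices, and put $L=\log(1/\delta)$.

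Long [15] proved that
$$m^*=O\Big(\frac{n+L}{\varepsilon}\Big),$$
which matches his lower bound [14] up to a constant factor. Later work obtained this order with efficient learners and for other distributions [3,5,11]. Sharp constants are known for the *typical* error when $n\to\infty$ with a fixed number of examples per dimension [18,4,2]. Those results do not say how $m^*$ depends on $\delta$.

We find that dependence. Let $N$ be a standard normal variable with distribution function $\Phi$, let $\theta=\pi\varepsilon$, and let $\Phi_s(b)=\min_y\Phi(y)e^{(b-y)^2/(2s)}$. For $\varepsilon\le\varepsilon_0$ and $e^{-c_0n}\le\delta\le1/2$, we show that
$$m^*=\inf_{0<s<1}\frac{L+\frac n2\log\big(1+\frac{s}{1-s}\cos^2\theta\big)}{-\log\big(2\,\mathrm E\,\Phi_s(N\cot\theta)\big)}+O\Big(\frac{\sqrt n\,\log^{3/2}n}{\varepsilon}\Big).$$
All constants are absolute, so $\varepsilon$ may be fixed or may tend to zero at any rate. In particular,
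$$\varepsilon m^*=\alpha(\varepsilon)\,n+\beta(\varepsilon)\sqrt{nL}+O\big(L+\sqrt n\log^{3/2}n\big),$$
where $\alpha(0+)\approx0.4417$ and $\beta(0+)\approx0.706$. So the cost of confidence grows at first like $\sqrt{nL}/\varepsilon$, which is much more than $L/\varepsilon$. We also show that, for every $\delta\le1/2$,
$$m^*=\frac{L+(n-2)\log(1+L/n)+O(n)}{\log\frac1{1-2\varepsilon}}.$$
This gives the first two terms when $L/n\to\infty$. We do not determine the leading constant when $L/n$ is a constant larger than $c_0$, and we do not compute $c_0$ or $\varepsilon_0$.

Our learner maximizes a concave function of the margins. The Kac–Rice formula gives the exact law of the sample as seen from the maximizer. A first moment under this law measures the consistent targets at distance $\varepsilon$ from the maximizer, which yields the upper bound. A second moment shows that these targets lie in nearly orthogonal directions. No hypothesis can then be appreciably closer to more than a tiny fraction of them, which yields the lower bound.

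Section 2 fixes notation, Section 3 proves the bounds, and Section 4 discusses earlier work and the sources of the methods.

## 2. Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural.

### 2.1. Learning

A hypothesis is any measurable function from the unit sphere $S\subset\mathbb R^n$ to $\{-1,1\}$. Its error $\mathrm{er}_w(h)$ is the probability that $h(x)\ne\mathrm{sign}(w\cdot x)$ for a uniform $x$. Let $\delta^*(m,\varepsilon)$ be the infimum, over learners using $m$ examples, of $\sup_w\Pr(\mathrm{er}_w(h)>\varepsilon)$.

Learners may be randomized. This changes $m^*$ by at most one, since an extra example can serve as the source of randomness. By giving the examples independent random lengths, we may assume that they are standard Gaussian vectors.

### 2.2. Halfspaces and the version space

Put $d=n-1$, and let $\sigma$ be the uniform distribution on $S=S^d$. The halfspace $h_v$ with unit normal $v$ has $\mathrm{er}_w(h_v)=\angle(v,w)/\pi$. Let $z_i$ be the $i$th example multiplied by its label. The *version space* is the spherically convex set
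$$Z=\{v\in S: z_i\cdot v\ge0\text{ for all }i\}.$$

We draw the target $w$ from $\sigma$. This is legitimate for lower bounds. It is also legitimate for our upper bounds, because our learners commute with rotations. The labels are fair signs independent of $(w,z)$, so a learner is a randomized function of $z$. If $\mathrm E_\circ$ denotes expectation over independent standard Gaussian $z_i$, then for $\Xi\ge0$,
$$\mathrm E\,\Xi(w,z)=2^m\,\mathrm E_\circ\int_Z\Xi(w,z)\,\sigma(dw).\tag{1}$$

### 2.3. Some functions of one variable

Let $\varphi=\Phi'$ and $R=\varphi/\Phi$. The map $y\mapsto u=y+R(y)$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Define
$$\psi(u)=R(y),\qquad a(u)=u\psi(u),\qquad\kappa(u)=\frac{a(u)}{1-a(u)},\qquad F(u)=\Phi(y)e^{\psi(u)^2/2},$$
$$f_u(x)=\mathbf 1\{x\ge-u\}\,e^{-\psi(u)x}/F(u).$$
For $\lambda>0$ and $b\in\mathbb R$, let $u_\lambda(b)$ be the solution of $u-\lambda\psi(u)=b$. It increases with $\lambda$.

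For an angle $t$ we always write $\tau=\tan t$. For $-1/2\le s<1$, put
$$\Phi_s(b)=\max_{u>0}F(u)\,e^{-(u-b)^2/(2(1-s))},$$
$$K_t(s)=-\log\big(2\,\mathrm E\,\Phi_s(N/\tau)\big),\qquad\Omega_t(s)=\tfrac12\log\Big(1+\frac{s\cos^2t}{1-s}\Big).$$
Let $\bar m_t(s)=n\Omega_t'(s)/K_t'(s)$, where the primes are derivatives in $s$. Let $Q_{t,s}$ be the distribution with density $2e^{K_t(s)}\tau\varphi(\tau b)\Phi_s(b)$.

**Lemma 1.** *There are $t_0>0$ and $s_0\in(0,1/2]$ such that the following hold for $0<t\le t_0$.*

1. *$F$ increases from $0$ to $1$, $(\log F)'=\psi$, and $\psi'=-\kappa$. The function $a$ decreases from $1$ to $0$. Each of $a$, $\kappa u^2$ and $1-F$ is at most $Ce^{-u^2/4}$, and $1-a\ge c\min(1,u^2)$.*
2. *$f_u\varphi$ is a log-concave probability density with mean $0$ and variance $1-a(u)$.*
3. *The maximum defining $\Phi_s(b)$ is attained at $u_{1-s}(b)$. We have $\Phi_0=\Phi$, and for $s>0$ the definition agrees with that of Section 1. For $b<0$, $\Phi_s(b)\le e^{-b^2/3}$.*
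4. *For $0<s<1$, $\partial_tK_t(s)=\Theta(s)$ and $K_t(s)=\Theta(ts)$. The function $K_t(s)/t$ extends smoothly to $[0,t_0]\times[-\frac12,\frac12]$. For $|s|\le s_0$, both $\bar m_t(s)$ and $\bar m_t'(s)$ are positive and $\Theta(n/t)$.*
5. *Let $|s|\le1/2$, $\lambda=1-s$, $b\sim Q_{t,s}$ and $u=u_\lambda(b)$. Then $K_t'(s)=\frac12\mathrm E\,\psi^2$ and*
$$\bar m_t(s)\,\mathrm E\Big[\lambda\tau^2a+\frac{\lambda\kappa}{1+\lambda\kappa}\Big]=n.$$

**Proof.** See Appendix A. □

**Lemma 2.** *There are $\gamma_1,\gamma>0$ such that $k(u)=a(u)-\gamma_1\mathbf 1\{1\le u\le2\}$ is positive and has the following properties. If $N,N'$ are jointly Gaussian standard normals with correlation $q\in(-1,1)$, then*
$$\mathrm E\,f_u(N)f_u(N')\le(1-q^2)^{-k(u)/2}.\tag{2}$$
*After decreasing $s_0$, for $0\le s\le s_0$ and $b\sim Q_{t,s}$,*
$$\bar m_t(s)\,\mathrm E\,k(u_{1-s}(b))\le(1-3\gamma)n.\tag{3}$$

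**Proof.** See Appendix B. □

## 3. Sharp bounds for PAC-learning halfspaces

With $\theta=\pi\varepsilon$, define
$$M(L)=\inf_{0<s<1}\frac{L+n\Omega_\theta(s)}{K_\theta(s)}.$$
By Lemma 1(4), $M(L)=\Theta((n+L)/\varepsilon)$.

**Theorem 3.** *There are absolute constants $\varepsilon_0,c_0,C>0$ such that the following hold for $n\ge3$, $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1/2$.*

*(a) With $\ell=\log(n+L)$, we have $m^*\le M(L)+C(\sqrt{n\ell}+\ell)/\varepsilon$.*

*(b) If $L\le c_0n$, then $m^*\ge M(L)-C\sqrt n\,(\log n)^{3/2}/\varepsilon$.*

*(c) $\big|\,m^*\log\frac1{1-2\varepsilon}-L-(n-2)\log(1+L/n)\,\big|\le Cn$.*

**Corollary 4.** *Let $I_1=\int\varphi R\,dy$ and $I_2=\int\varphi R^2(y+R)\,dy$. In the range of part (b),*
$$\varepsilon m^*=\alpha(\varepsilon)n+\beta(\varepsilon)\sqrt{nL}+O(L+\sqrt n\log^{3/2}n),$$
*where*
$$\alpha(\varepsilon)=\frac1{\sqrt{2\pi}\,I_1}+O(\varepsilon),\qquad\beta(\varepsilon)=\frac{\sqrt{4-2I_2/I_1}}{\sqrt{2\pi}\,I_1}+O(\varepsilon).$$

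Numerically, $I_1\approx0.9032$ and $I_2\approx0.652$. The proofs do not use these values.

Four standard facts will be needed.

**Lemma 5.**

*(a) [16, Theorem 5.14] A centered log-concave density on $\mathbb R^2$ with covariance between $\rho^2I$ and $I$ is at least $c$ on the disc of radius $\rho/9$ about $0$.*

*(b) (Hypercontractivity [12].) A nonnegative polynomial of degree at most $4$ in Gaussian variables, with mean $1$, has $L^p$ norm at most $Cp^2$ for $p\ge2$.*

*(c) (Local limit theorem; see [19].) If $V$ is a sum of independent Bernoulli variables and has variance $\varsigma^2$, then $|\varsigma\Pr(V=j)-\varphi((j-\mathrm EV)/\varsigma)|\le C/\varsigma$ for all integers $j$. By taking limits, a Poisson summand is also allowed.*

*(d) (From Rosenthal's inequality.) Suppose $m$ i.i.d. variables have their first twenty absolute moments $O(n/m)$. Then their sum has mean and variance $O(n)$. For each fixed $c>0$, it is within $cn$ of its mean with probability $1-O(n^{-10})$.*

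We apply (d) with $m\tau=\Theta(n)$ to functions of $b\sim Q_{t,s}$ that grow at most polynomially as $b\to-\infty$ and have Gaussian decay as $b\to\infty$. By Lemma 1(3), all their moments are $O(\tau)$.

The next lemma localizes the problem. Its first assertion is a case of [3].

**Lemma 6.** *For all $c_1,B>0$ there is a $C_1$ such that, if $m\varepsilon\ge c_1n$ and $\varepsilon$ is small enough, the following event $\mathcal G$ has probability at least $1-3e^{-Bm\varepsilon}$: every $v\in Z$ satisfies $\angle(v,w)\le C_1\theta$ and $\min_iz_i\cdot v\le C_1\theta$.*

**Proof.** See Appendix C. □

Fix $c_1\le1$ with $M(0)\ge2c_1n/\varepsilon$, and $B\ge3$ with $K_\theta(s)\le B\varepsilon$ for all $s$. We take $\varepsilon_0$ so small that every angle $t$ used below is at most $t_0$.

**The learner.** Suppose $Z$ has nonempty interior, as it almost surely does in the learning problem. Under $\mathrm E_\circ$, all quantities below are set to zero when it does not. Put $F(u)=0$ for $u\le0$, and let
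$$v_t=\arg\max_{|v|\le1}\sum_i\log F(z_i\cdot v/\tau).$$
The objective is concave and increases under dilation, so the maximizer lies on $S$ and is unique. The learner outputs $h_{v_\theta}$.

For a given $t$, let $u$ be the vector with entries $u_i=z_i\cdot v_t/\tau$. Let $G:v_t^\perp\to\mathbb R^m$ be the map $e\mapsto(z_i\cdot e)_i$. Write
$$\psi=(\psi(u_i))_i,\qquad\Lambda=\mathrm{diag}(\kappa(u_i)),\qquad\mu=\tau^2\,\psi\cdot u,\qquad H=G^{\mathsf T}\Lambda G+\mu I,$$
$$\mathbf F=\prod_iF(u_i),\qquad T=\sum_ie^{-u_i^2/4}.$$

Among unit vectors with positive margins, $v_t$ is characterized by $G^{\mathsf T}\psi=0$. Indeed, at any solution the gradient is a positive multiple of $v$, so that solution is the maximizer. The derivative of $G^{\mathsf T}\psi$ along the sphere at $v_t$ is $-H/\tau$, and its derivative in $\log\tau$ is $G^{\mathsf T}\Lambda u$. Hence $v_t$ is smooth in $t$, with derivative $\dot v=H^{-1}G^{\mathsf T}\Lambda u/\cos^2t$. Since $G^{\mathsf T}\Lambda G\preceq H$, Cauchy–Schwarz gives
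$$(e\cdot\dot v)^2\le4\,(e^{\mathsf T}H^{-1}e)\,(u^{\mathsf T}\Lambda u).\tag{4}$$

Let $\nu$ be the uniform distribution on unit vectors $e\perp v_t$. Put
$$w_{t,e}=v_t\cos t+e\sin t,\qquad A=\{e:w_{t,e}\in Z\}=\{e:Ge\ge-u\},\qquad\omega_t=\frac{|S^{d-1}|}{|S^d|}\sin^{d-1}t.$$
As $t$ varies, the sphere $\{w:\angle(w,v_t)=t\}$ moves with normal speed $|1+e\cdot\dot v|$ at $w_{t,e}$. So for any sample-dependent sets $A_t\subseteq A$ and any set $J$ of angles, (1) and the area formula give
$$\Pr(w=w_{t,e}\text{ for some }t\in J,\ e\in A_t)\le\int_J2^m\omega_t\,\mathrm E_\circ\int_{A_t}(1+|e\cdot\dot v|)\,\nu(de)\,dt.\tag{5}$$

To evaluate such expectations we need the law of $(u,G)$. For fixed $u\in(0,\infty)^m$, let $P$ be the projection onto $\psi^\perp$. Let $\mathrm E_u$ denote expectation over a matrix $G$ with $d$ independent $N(0,P)$ columns. Define
$$W(du)=|S^{d-1}|\,(2\pi\tau^2)^{-d/2}\sin^{d-1}t\ \prod_i2\tau\varphi(\tau u_i)\,du_i.$$

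**Lemma 7.** *If $\Xi(u,G)\ge0$ does not depend on the orthonormal basis of $v_t^\perp$, then*
$$2^m\omega_t\,\mathrm E_\circ\Xi=\int|\psi|^{-d}\,\mathrm E_u[\Xi\det H]\,W(du).$$

**Proof.** This is the Kac–Rice formula. Form $u,\psi,G$ for every pair $(z,v)$ with positive margins. The zero set of $G^{\mathsf T}\psi$ is the graph of $z\mapsto v_t$. On this graph the derivative in $z$ is onto, and the derivative in $v$ is the invertible map $-H/\tau$.

Apply the coarea formula to the two projections of the graph. It expresses $\mathrm E_\circ\Xi$ as the integral over $v\in S$ of the density of $G^{\mathsf T}\psi$ at $0$, weighted by $\Xi\det(H/\tau)$.

For fixed $v$, the $u_i$ are independent with density $\tau\varphi(\tau u_i)$, and $G$ is an independent standard Gaussian matrix. Given $u$, the density of $G^{\mathsf T}\psi$ at $0$ is $(2\pi|\psi|^2)^{-d/2}$. Conditioning on $G^{\mathsf T}\psi=0$ makes the columns independent $N(0,P)$. Integration over $v$ contributes $|S^d|$. □

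Let $D_j$ be the $\mathrm E_u$-mean of a $j\times j$ principal minor of $H$, and let $[x^j]$ extract a coefficient. The Cauchy–Binet formula gives
$$D_j=j!\,[x^j]\ e^{\mu x}\det(I+xP\Lambda P).\tag{6}$$
The determinant in (6) is the Jacobian of a change of variables that makes the margins independent.

**Lemma 8.** *Let $-1/2\le s<1$, $r^2=n/(\tau^2+\frac1{1-s})$ and $b(u)=u-r\psi/|\psi|$. For $j\in\{d-1,d\}$ and $g\ge0$,*
$$\int g(b(u))\,|\psi|^{-j}D_j\,\mathbf F\,W(du)\le\frac{Cn}{\tau}\,e^{n\Omega_t(s)-mK_t(s)}\int g\,dQ_{t,s}^{\otimes m}.$$

**Proof.** The point $u$ maximizes the strictly concave function $\log\mathbf F$ over the ball of radius $r$ about $b(u)$. So $u\mapsto b(u)$ is injective. With $x=r/|\psi|$, its Jacobian is $\det(I+xP\Lambda)=\det(I+xP\Lambda P)$. The series in (6) has nonnegative coefficients, so
$$|\psi|^{-j}D_j\le j!\,r^{-j}e^{\mu x}\det(I+xP\Lambda P).$$
Expanding $|b|^2$, and using the definition of $\Phi_s$ with $|u-b|=r$, we have
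$$e^{\mu x}\prod_i\varphi(\tau u_i)=e^{\tau^2r^2/2}\prod_i\varphi(\tau b_i),\qquad\mathbf F\le e^{r^2/(2(1-s))}\prod_i\Phi_s(b_i).$$
Now change variables, and note that $1/r=e^{\Omega_t(s)}/(\sqrt n\cos t)$. The factor in front of $\int g\,dQ_{t,s}^{\otimes m}$ is
$$\tau^{-1}(\cos t)^{d-1-j}\,\Big(|S^{d-1}|(2\pi)^{-d/2}\,j!\,n^{-j/2}e^{n/2}\Big)\,e^{j\Omega_t(s)-mK_t(s)}.$$
By Stirling's formula, $|S^{d-1}|(2\pi)^{-d/2}=\Theta(\sqrt d\,(e/d)^{d/2})$, and the large bracket is $O(n)$. Finally $\Omega_t(s)\ge-1$, so $e^{j\Omega_t(s)}\le Ce^{n\Omega_t(s)}$. □

Since $u_i\ge(b_i)_+$, we have
$$T\le\bar T(b):=\sum_ie^{-(b_i)_+^2/4},\qquad\int\bar T\,dQ_{t,s}^{\otimes m}\le Cm\tau.\tag{7}$$

Next we estimate the size and the spread of $A$. Call $u$ *regular* if
$$\sum_ik(u_i)\le(1-\gamma)n,\qquad|\psi|\le n,\qquad\mathbf F\ge e^{-n^2}.$$
Let $\eta=C_2\sqrt{(\log n)/n}$, where $C_2$ is a sufficiently large constant. Statements involving $\eta$ assume that $n$ exceeds an absolute constant. Put
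$$X=\nu(A),\qquad Y=(\nu\otimes\nu)\{(e,e')\in A^2:|e\cdot e'|>\eta\}.$$

**Lemma 9.**

*(a) For every $u$, $\ \mathrm E_u\big[\det H\int_A(1+|e\cdot\dot v|)\,d\nu\big]\le C(1+|\psi|)\,T\,D_{d-1}\mathbf F$.*

*(b) If $\min_iu_i\ge1/n$, then $\mathrm E_u[X\det H]\ge cn^{-3}D_d\mathbf F$.*

*(c) If $u$ is regular, then $\mathrm E_u[Y\det H]\le\eta\,n^{-20}D_d\mathbf F^2$.*

**Proof.** Fix $e$ and let $\xi=Ge$. With an independent $N$, the vector $\tilde\xi=\xi+N\psi/|\psi|$ is standard Gaussian, and
$$\mathbf 1\{\tilde\xi\ge-u\}\,e^{-|\psi|N}=\mathbf F\prod_if_{u_i}(\tilde\xi_i).\tag{8}$$

(a) Let $H'$ be the restriction of $H$ to $e^\perp$. It is independent of $\xi$. We have $e^{\mathsf T}H^{-1}e=\det H'/\det H$ and $\det H\le(\mu+\xi^{\mathsf T}\Lambda\xi)\det H'$. So (4) gives
$$(1+|e\cdot\dot v|)\det H\le(2\mu+2\xi^{\mathsf T}\Lambda\xi+u^{\mathsf T}\Lambda u)\det H'.$$
If $\xi\ge-u$ and $N\ge0$, then $\tilde\xi\ge-u$ and $\xi_i^2\le\tilde\xi_i^2+u_i^2$. Also $\mathrm E[e^{-|\psi|N};N\ge0]\ge c/(1+|\psi|)$. By (8) and Lemma 1(2),
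$$\mathrm E_u[2\mu+2\xi^{\mathsf T}\Lambda\xi+u^{\mathsf T}\Lambda u;\ \xi\ge-u]\le C(1+|\psi|)\,\mathbf F\,\Big(2\mu+2\sum_ia(u_i)+3u^{\mathsf T}\Lambda u\Big).$$
The last bracket is at most $CT$ by Lemma 1(1).

(b) By the rank-one update formula for determinants, $\det H$ is a positive constant plus a positive semidefinite quadratic form in $\xi$ when the other columns are fixed. Hence $\mathrm E_u[\det H\mid\xi]/D_d$ is a convex combination of $1$ and functions $(p\cdot\xi)^2$, with $p$ a unit vector in $\psi^\perp$.

Fix such a $p$. Let $g$ be the density of $(\psi\cdot x/|\psi|,\ p\cdot x)$ when $x$ has density $\prod_if_{u_i}(x_i)\varphi(x_i)$. It is centered and log-concave, with covariance between $cn^{-2}I$ and $I$. On the hyperplane $\psi^\perp$, the density of $x$ is the standard Gaussian density times $\mathbf 1\{x\ge-u\}/\mathbf F$. So for $j\in\{0,2\}$, Lemma 5(a) gives
$$\varphi(0)\,\mathrm E_u[(p\cdot\xi)^j;\ \xi\ge-u]=\mathbf F\int y^jg(0,y)\,dy\ge cn^{-3}\mathbf F.$$

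(c) Let $e\cdot e'=q$ and $\xi'=Ge'$. Form $\tilde\xi'$ using a variable $N'$ that has correlation $q$ with $N$. The pairs $(\tilde\xi_i,\tilde\xi_i')$ are then independent, each with correlation $q$.

The event $0\le N,N'\le1/(1+|\psi|)$ contains a sector of the Gaussian plane with radius $1/(1+|\psi|)$ and angle $\pi-\arccos q\ge\sqrt{1-q^2}$. Restricting to this event, and using (8) and (2), we get
$$\Pr{}_u(e,e'\in A)\le Cn^2\,\mathbf F^2\,(1-q^2)^{-(1+(1-\gamma)n)/2}.$$
The function $\mathrm E_u[\det H\mid\xi,\xi']/D_d$ is a nonnegative polynomial of degree at most $4$ with mean $1$. Apply Hölder's inequality and Lemma 5(b) with exponent $n^2$. Since $\mathbf F^{-2/n^2}\le e^2$,
$$\mathrm E_u[\det H;\ e,e'\in A]\le Cn^6D_d\,\mathbf F^2\,(1-q^2)^{-(1+(1-\gamma)n)/2}.$$
Under $\nu\otimes\nu$, the density of $q$ is at most $C\sqrt n\,(1-q^2)^{(n-4)/2}$. Therefore
$$\mathrm E_u[Y\det H]\le Cn^7(1-\eta^2)^{(\gamma n-5)/2}D_d\mathbf F^2,$$
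which suffices when $C_2$ is large. □

The next lemma is deterministic. It is the reason the lower bounds apply to improper learners.

**Lemma 10.** *There is a constant $C_3\ge1$ such that, with $\zeta=C_3\eta\log(1/\eta)$, every hypothesis $h$ satisfies*
$$\nu\{e\in A:\mathrm{er}_{w_{t,e}}(h)\le(1-\zeta)t/\pi\}\le\sqrt{Y/\eta}.$$

**Proof.** Suppose not, and let $\nu_1$ be $\nu$ conditioned on this set. Two independent draws from $\nu_1$ have $\mathrm E|e\cdot e'|\le2\eta$.

Write a Gaussian test point as $x=\tau yv_t+g$ with $g\perp v_t$, and let $p(x)=\nu_1\{e:y+g\cdot e\ge0\}$. Given $y$, the mean of $p$ is $\Phi(y)$. By the Hermite expansion, the indicators for $e$ and $e'$ have covariance at most $|e\cdot e'|\,\Phi(y)\Phi(-y)$. So the conditional variance of $p$ is at most $2\eta\,\Phi(y)\Phi(-y)$.

The $\nu_1$-average error of $h_{v_t}$ is $t/\pi$. At a point $x$, any other hypothesis gains at most $2\big(|p-\Phi(y)|-|\Phi(y)-\frac12|\big)_+$ over $h_{v_t}$. The density of $y$ is at most $\tau$, and $(x_1-x_2)_+\le\min(x_1,x_1^2/x_2)$ for positive $x_1,x_2$. So the total gain is at most
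$$C\tau\int\min\Big(\sqrt\eta,\ \frac{\eta\,\Phi(y)\Phi(-y)}{|\Phi(y)-1/2|}\Big)\,dy\le Ct\,\eta\log\frac1\eta.$$
For large $C_3$, the $\nu_1$-average error of $h$ thus exceeds $(1-\zeta)t/\pi$, a contradiction. □

We can now bound the optimal failure probability from both sides.

**Lemma 11.** *If $m\varepsilon\ge c_1n$ and $0<s<1$, then*
$$\Pr(\mathrm{er}_w(h_{v_\theta})>\varepsilon)\le Cnm\varepsilon\,e^{n\Omega_\theta(s)-mK_\theta(s)}.$$

**Proof.** Suppose that $\mathcal G$ holds and the learner fails. The continuous function $\angle(w,v_t)-t$ is positive at $\theta$ and nonpositive at $C_1\theta$. So $w=w_{t,e}$ for some $t\in[\theta,C_1\theta]$ and $e\in A$. At this $t$, the event $\mathcal G$ gives $\min_iu_i\le C$, and hence $|\psi|\ge c$.

When $|\psi|\ge c$, we have $(1+|\psi|)|\psi|^{-d}\le C|\psi|^{-(d-1)}$. Lemmas 7, 9(a) and 8, together with (7), give
$$2^m\omega_t\,\mathrm E_\circ\Big[\int_A(1+|e\cdot\dot v|)\,d\nu;\ |\psi|\ge c\Big]\le Cnm\,e^{n\Omega_t(s)-mK_t(s)}\tag{9}$$
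for all $-1/2\le s<1$. For $s>0$ the right side decreases in $t$. Integrate it using (5). The choice of $B$ absorbs the probability that $\mathcal G$ fails. □

**Lemma 12.** *There is a constant $C_4\ge1$ such that, if $m=\bar m_\theta(s)$ is an integer with $0\le s\le s_0$, then*
$$\delta^*(m,(1-2\zeta)\varepsilon)\ge n^{-C_4}e^{n\Omega_\theta(s)-mK_\theta(s)}.$$

**Proof.** Take $t=\theta$ and $\lambda=1-s$, and let $h$ be the output of any learner. By Lemma 10, the set of $e\in A$ with $\mathrm{er}_{w_{\theta,e}}(h)>(1-\zeta)\varepsilon$ has measure at least $X-\sqrt{Y/\eta}$.

Move such a point $w_{\theta,e}$ toward $v_\theta$ by an angle of at most $\theta/n$. It stays in $Z$, and $h$ still has error more than $(1-2\zeta)\varepsilon$ against it. By (1), the learner fails with probability at least
$$\frac{c\theta}{n}\,2^m\omega_\theta\,\mathrm E_\circ\big(X-\sqrt{Y/\eta}\big)_+\ \ge\ \frac{c\theta}{n^4}\int_U|\psi|^{-d}D_d\,\mathbf F\,W(du).\tag{10}$$
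Here $U$ is any set of regular $u$ with $\min_iu_i\ge1/n$. The inequality uses Lemmas 7 and 9(b), and the consequence $\mathrm E_u[\sqrt{Y/\eta}\,\det H]\le n^{-10}D_d\mathbf F$ of Lemma 9(c) and Cauchy–Schwarz.

Write $\kappa_i=\kappa(u_i)$. Let $U$ consist of the regular $u$ that have $\min_iu_i\ge1/n$, have at least $cn$ entries in $[1,2]$, and satisfy
$$\Big|\lambda\mu+\sum_i\frac{\lambda\kappa_i}{1+\lambda\kappa_i}-n\Big|\le C\sqrt n.$$
If $u_i=u_\lambda(b_i)$ with independent $b_i\sim Q_{\theta,s}$, then $u\in U$ with probability at least $1/2$. Indeed, $u_i<1/n$ forces $b_i\le-cn$, and the probability that this happens for some $i$ is at most $Cne^{-cn^2}$. The other conditions follow from (3), Lemma 1(5), Lemma 5(d) and Chebyshev's inequality.

Fix $u\in U$, and let $i_0$ index the largest $\kappa_i$, so that $\kappa_{i_0}\le Cn^2$. By (6) and eigenvalue interlacing,
$$D_d\ge d!\,[x^d]\,e^{\mu x}\prod_{i\ne i_0}(1+x\kappa_i)=d!\,\lambda^{-d}e^{\lambda\mu}\prod_{i\ne i_0}(1+\lambda\kappa_i)\ \Pr(V=d).$$
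Here $V$ is the sum of a Poisson variable with mean $\lambda\mu$ and independent Bernoulli variables with means $\lambda\kappa_i/(1+\lambda\kappa_i)$, $i\ne i_0$. Its mean is $d+O(\sqrt n)$ and its variance is $\Theta(n)$. Lemma 5(c) gives $\Pr(V=d)\ge c/\sqrt n$.

Put $\chi=\lambda+\tau^2\lambda^2$. Maximizing $x^{d/2}e^{-\chi x/2}$ over $x$ shows that
$$|\psi|^{-d}\ge(e\chi/d)^{d/2}e^{-\chi|\psi|^2/2}.$$
After restoring the factor $1+\lambda\kappa_{i_0}$, at a cost of $Cn^2$, our lower bound on the integrand in (10) is a product over $i$. With $b=u-\lambda\psi(u)$, each factor is
$$2\tau\varphi(\tau u)F(u)\,e^{\lambda\tau^2a-\chi\psi^2/2}(1+\lambda\kappa)\,du=2\tau\varphi(\tau b)\Phi_s(b)\,db=e^{-K_\theta(s)}Q_{\theta,s}(db).$$
Since $(\chi/\lambda^2)\cos^2\theta=e^{2\Omega_\theta(s)}$, the integral in (10) is at least
$$\frac{c\,n^{-5/2}}{\sin\theta}\,\Big(|S^{d-1}|(2\pi)^{-d/2}\,d!\,(e/d)^{d/2}\Big)\,e^{d\Omega_\theta(s)-mK_\theta(s)}.$$
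The bracket is $\Theta(n)$ and $\Omega_\theta(s)\le1$, which proves the lemma. □

Because of its polynomial loss, Lemma 12 says nothing about $\delta>n^{-C_4}$. The next lemma covers that range.

**Lemma 13.** *If $m=\lfloor\bar m_\theta(0)\rfloor$, then $\delta^*(m,(1-2\zeta)\varepsilon)>1/2$.*

**Proof.** We show that every learner succeeds with probability $o(1)$ as $n\to\infty$, uniformly in $\varepsilon$.

Let $t_1=c\theta$. The $m$ hyperplanes cut the sphere into at most $2(em/d)^d$ cells [8]. By sign symmetry, this number bounds $2^m\Pr_\circ(Z\text{ has interior})$. So for small $c$, (1) gives
$$\Pr(\angle(w,v_{t_1})\le t_1)\le2(em/d)^d(Ct_1)^d=o(1).$$
Outside this event, and on $\mathcal G$, we have $w=w_{t,e}$ for some $t\in[t_1,C_1\theta]$ at which $|\psi|\ge c$. We apply (5) in three cases.

*Case 1: $|t-\theta|>\eta\theta$.* The function $s\mapsto mK_t(s)-n\Omega_t(s)$ vanishes at $0$ and has second derivative $O(n)$. Its slope at $0$ is $O(1)$ when $t=\theta$, and grows with $t$ at rate at least $cm$ by Lemma 1(4). So in this case the slope has absolute value at least $c\eta n$, and some $s=\pm c'\eta$ makes the function at least $c''\eta^2n$. By (9), the case contributes at most $Cn^2e^{-c''\eta^2n}=o(1)$.

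*Case 2: $|t-\theta|\le\eta\theta$ and $u$ is regular.* Here $(1-2\zeta)\varepsilon\le(1-\zeta)t/\pi$. By Lemma 10, success confines $e$ to a set of measure at most $\sqrt{Y/\eta}$. Summing (4) over a basis gives $\mathrm E_u[|\dot v|^2\det H]\le CnTD_{d-1}$. By Cauchy–Schwarz and Lemma 9(c),
$$\mathrm E_u\big[\sqrt{Y/\eta}\,(1+|\dot v|)\det H\big]\le Cn^{-10}\,\mathbf F\,(D_d+nTD_{d-1}).$$
Lemmas 7 and 8 with $s=0$, and (7), bound the contribution by $Cn^{-7}$.

*Case 3: $|t-\theta|\le\eta\theta$ and $u$ is not regular.* Use the map $b(u)$ of Lemma 8 with $s=0$, so that $r^2=n\cos^2t$. Then $u_i=u_\lambda(b_i)$, where $\lambda=r/|\psi|$ solves
$$\Sigma(\lambda):=\sum_i(u_\lambda(b_i)-b_i)^2=r^2.$$
The function $\Sigma$ is increasing. Under $Q_{t,0}^{\otimes m}$, we have $\mathrm E\,\Sigma(1)=2mK_t'(0)=r^2+o(n)$, and $\mathrm E\,\Sigma$ has derivative at least $cn$ on $[1/2,2]$.

Fix a small constant $\rho$, and write $u_i^\pm=u_{1\pm\rho}(b_i)$. By Lemma 5(d), with probability $1-O(n^{-10})$ we have $\Sigma(1-\rho)<r^2<\Sigma(1+\rho)$. In that event $u_i^-\le u_i\le u_i^+$ and $|\psi|\le2\sqrt n$. Moreover,
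$$\sum_ik(u_i)\le\sum_i\big(a(u_i^-)-\gamma_1\mathbf 1\{1\le u_i^-,\ u_i^+\le2\}\big),\qquad\log\frac1{\mathbf F}\le\sum_i\log\frac1{F(u_i^-)}.$$
By (3), the first upper bound has mean at most $(1-3\gamma+C\rho+o(1))n\le(1-2\gamma)n$. The second has mean $O(n)$.

Applying Lemma 5(d) again, we see that irregular $u$ are mapped into a set $\mathcal B$ of $Q_{t,0}^{\otimes m}$-measure $O(n^{-10})$. By Lemmas 7, 9(a) and 8, this case contributes at most $Cn\int_{\mathcal B}\bar T\,dQ_{t,0}^{\otimes m}$, maximized over $t$. By Cauchy–Schwarz, that is $O(n^{-3})$. □

**Proof of Theorem 3.** Let $M_0(L)\ge M(L)$ be the infimum defining $M(L)$, restricted to $s\le s_0$. For $\ell>0$,
$$M(L+\ell)\le M(L)+C(\sqrt{n\ell}+\ell)/\varepsilon,\tag{11}$$
and the same holds for $M_0$. To see this, replace any $s$ by $\max(s,s_1)$, where $s_1=\min(s_0,\sqrt{\ell/n})$. The function $K_\theta$ increases, $K_\theta(s_1)\ge c\varepsilon s_1$, and $\Omega_\theta/K_\theta$ is $(C/\varepsilon)$-Lipschitz on $(0,s_0]$.

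(a) Let $L'=L+C'\log(n+L)$ and $m=\lceil M(L')\rceil+1$. Some $s$ has $mK_\theta(s)-n\Omega_\theta(s)\ge L'$. By Lemma 11, the failure probability is at most $Cn(n+L')e^{-L'}$, which is at most $\delta$ for large $C'$. Now apply (11).

(b) Since $\log2\le L\le c_0n$, a small $c_0$ makes $n$ large. We first show that accuracy $(1-2\zeta)\varepsilon$ requires at least
$$M_0(L)-C\sqrt{n\log n}/\varepsilon\tag{12}$$
examples. If $L\le3C_4\log n$, this follows from Lemma 13, (11), and $M_0(0)\le\bar m_\theta(0)$.

Otherwise, let $\mathcal E(s)=\bar m_\theta(s)K_\theta(s)-n\Omega_\theta(s)$. Then $\mathcal E(0)=0$ and $\mathcal E'=\bar m_\theta'K_\theta=\Theta(ns)$. So for small $c_0$ there is an $s\le s_0$ with $\mathcal E(s)=L-2C_4\log n$.

This $s$ is at least $c/\sqrt n$, so $\lfloor\bar m_\theta(s)\rfloor=\bar m_\theta(s')$ for some $s'\in[0,s]$. With that many examples, Lemma 12 gives failure probability at least $n^{-C_4}e^{-\mathcal E(s)}>\delta$. Finally,
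$$\bar m_\theta(s)=\frac{\mathcal E(s)+n\Omega_\theta(s)}{K_\theta(s)}\ge M_0(L-2C_4\log n),$$
and (11) gives (12).

Now apply (12) with $\varepsilon/(1-2\zeta)$ in place of $\varepsilon$. This changes $K_\theta(s)$ and $\Omega_\theta(s)$ by factors $1+O(\zeta)$, uniformly in $s$. Since $\zeta=O(n^{-1/2}\log^{3/2}n)$, we obtain (b), even with $M_0$ in place of $M$.

(c) See Appendix D. □

**Proof of Corollary 4.** The proof above shows that $\varepsilon m^*=\varepsilon M_0(L)+O(\sqrt n\log^{3/2}n)$. Put $\varpi=\bar m_\theta'(0)/\bar m_\theta(0)=\Theta(1)$. Taylor's theorem gives, for $0<s\le s_0$,
$$\frac{L+n\Omega_\theta(s)}{K_\theta(s)}=\frac{L/s+n\Omega_\theta'(0)(1+\varpi s/2)+O(L+ns^2)}{K_\theta'(0)}.$$
The minimizer solves $\mathcal E(s)=L$, so it has order $\sqrt{L/n}$. Hence
$$K_\theta'(0)M_0(L)=n\Omega_\theta'(0)+\sqrt{2\varpi\,\Omega_\theta'(0)\,nL}+O(L).$$
By Appendix A, up to errors $O(\varepsilon)$ we have $\Omega_\theta'(0)=1/2$, $K_\theta'(0)/\varepsilon=\sqrt{2\pi}\,I_1/2$ and $\varpi=1-I_2/(2I_1)$. □

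Some restriction on $\delta$ in part (b) is necessary. Indeed, for $u>0$,
$$\Phi_s(u)\ge F(u)=\mathrm E[e^{-\psi(u)N};N\ge-u]>\Pr(|N|\le u).$$
Integrating gives $\sup_sK_\theta(s)<\log\frac1{1-2\varepsilon}$. By part (c), $M(L)$ therefore exceeds $m^*$ by a constant factor as $L/n\to\infty$.

## 4. Related work

The order $\Theta((n+L)/\varepsilon)$ is due to Long [14,15]. Balcan and Long [3] obtained it for every consistent halfspace under centered log-concave distributions. Hanneke [11] obtained it for all distributions and all VC classes. Bousquet, Hanneke, Moran and Zhivotovskiy [5] showed that the support vector machine attains it for halfspaces. None of these bounds has a matching constant.

The closest earlier results concern typical error. Opper and Haussler [18] derived the Bayes learning curve of this problem by the replica method. Barbier, Krzakala, Macris, Miolane and Zdeborová [4] proved such formulas for a fixed ratio $m/n$. The value $0.4417$ appears in [2]. Our $\bar m_\theta(0)/n$ is this known curve, so the coefficient $\alpha$ is not new. What Theorem 3 adds is the dependence on $\delta$, with finite-$n$ error bounds that are uniform in $\varepsilon$.

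The loss $-\log F$ is also known. Kinouchi and Caticha [13] found it by optimizing the replica prediction for the typical error; see also [7,2]. Lemmas 11 and 12 show that, at scale $\tan\pi\varepsilon$, it also attains the optimal exponent of the failure probability in the range of part (b).

The Kac–Rice formula was applied to empirical risk landscapes in [17] and [1]. The latter gives exponential upper bounds for a given estimator at a fixed ratio $m/n$. Conditioning on a critical point and taking two moments on a surrounding sphere follows Subag's work on spherical spin glasses [21]. Conditional second moments around mean-field solutions also appear in [6,9]. The form of $M$ resembles Gallager's random coding bound [10], which is likewise tight near capacity and not in general at low rates. The sums over layers of a net in Appendices C and D follow the idea of [15].

## Appendix A. Proof of Lemma 1

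We have $R'=-R(y+R)=-a$, so $du/dy=1-a$. Sampford [20] proved that $-1<R'<0$ and $R''>0$. Differentiation now gives $(\log F)'=\psi$ and $\psi'=-\kappa$, and shows that $a$ decreases.

As $y\to\infty$, $R\sim\varphi(y)$. As $y\to-\infty$, the expansion $R=|y|+|y|^{-1}-2|y|^{-3}+O(|y|^{-5})$ gives $u\sim1/|y|$ and $1-a\sim u^2$. Together with $F=\varphi(u)e^{a}/\psi$ and $F\ge\Phi(y)$, these facts prove part 1.

The density $f_u\varphi$ is that of $N-R(y)$ conditioned on $N\ge-y$. This proves part 2.

Put $\lambda=1-s$. By concavity, the maximum defining $\Phi_s(b)$ is attained where $b=u-\lambda\psi=y+sR(y)$. Its value is $\Phi(y)e^{sR(y)^2/2}$. For $0<s<1$, the function $\log\Phi(y)+(b-y)^2/(2s)$ is convex, with the same stationary point, and its exponential has the same value there. For $b<0$, use $F\le1$, $u>0$ and $\lambda\le3/2$. This proves part 3, and also gives
$$\partial_s\log\Phi_s=-\psi^2/2,\qquad\partial_b\log\Phi_s=\psi,\qquad\partial_b\psi=-\frac{\kappa}{1+\lambda\kappa}.\tag{13}$$

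The first identity gives $K_t'=\frac12\mathrm E\psi^2$. The density of $Q_{t,s}$ has logarithmic derivative $\psi-\tau^2b$, and $\psi b=a-\lambda\psi^2$. Integration by parts therefore gives
$$(1+\lambda\tau^2)\,\mathrm E\psi^2=\mathrm E\Big[\tau^2a+\frac\kappa{1+\lambda\kappa}\Big].$$
Since $2\Omega_t'=1/(\lambda+\tau^2\lambda^2)$, part 5 follows.

For part 4, start from
$$1-e^{-K_t(s)}=2\tau\int\varphi(\tau b)\,(\Phi-\Phi_s)(b)\,db.\tag{14}$$
At fixed $b$ we have $\partial_sy=-R/(1-sa)$. Every derivative of $R$ is $R$ times a polynomial in $y$ and $R$. So for $|s|\le1/2$, each $s$-derivative of $\Phi_s(b)$ is $O(e^{-b^2/4})$. This proves smoothness.

For $0<s<1$,
$$cs\,\mathbf 1\{|b|\le1\}\le(\Phi-\Phi_s)(b)\le Cs\,e^{-b^2/4}.$$
When $s\le1/2$ this follows from (13). When $s>1/2$ it follows from $F\le\Phi_s\le\Phi_{1/2}$. Differentiating (14) in $t$ now gives $\partial_tK_t(s)=\Theta(s)$ for small $t$.

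At $t=0$, the function $K_t(s)/t$ equals $\sqrt{2/\pi}\,j(s)$, where $j(s)=\int(\Phi-\Phi_s)\,db$. Use (13), integrate by parts, and substitute $db=(1-sa)\,dy$ to get
$$j'(s)=\frac12\int\psi^2\Phi_s\,db=\frac12\int a\,\Phi(y)\,e^{sR^2/2}\,dy.$$
So $j'(0)=I_1/2$ and $j''(0)=I_2/4$. At $t=s=0$, the logarithmic $s$-derivative of $t\,\Omega_t'/K_t'$ is thus $1-I_2/(2I_1)$. This exceeds $1/2$, because $a<1$ implies $I_2<I_1$. Continuity finishes the proof. □

## Appendix B. Proof of Lemma 2

Fix $u$. For $0<\varsigma\le1$ and $x\in\mathbb R$, put $p=\psi\varsigma$ and $y'=(x+u)/\varsigma-p$. A Gaussian integral gives
$$\mathrm E\,f_u(x+\varsigma N)=\frac{e^{a(u)}}{F(u)}\,\Phi(y')\,e^{-py'-p^2/2}.$$
Let $g(p)=\max_{y'}\big(\log\Phi(y')-py'-p^2/2\big)$. The unique maximizer satisfies $R(y')=p$, so
$$p\,g'(p)=-R(y')(y'+R(y')).$$
For $p\le\psi(u)$ the maximizer is at least the $y$ that corresponds to $u$. Since $a$ decreases, $p\,g'(p)\ge-a(u)$. Also $g(\psi)=\log F(u)-a(u)$. Integrating, we get
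$$\mathrm E\,f_u(x+\varsigma N)\le\varsigma^{-a(u)},$$
with equality for at most one $x$.

Write $\Gamma_u(q)$ for the left side of (2). Condition on the first variable and take $\varsigma^2=1-q^2$. This gives $\Gamma_u(q)<(1-q^2)^{-a(u)/2}$ for $q\ne0$, while $\Gamma_u(0)=1$.

We need a uniform gap for $u\in[1,2]$. There $\|f_u\|_2$ is bounded, the norm being Gaussian. By Lemma 1(2), the first two normalized Hermite coefficients of $f_u-1$ are $0$ and $-a/\sqrt2$. Hence
$$\Gamma_u(q)=1+a^2q^2/2+O(|q|^3),\qquad\Gamma_u(q)\le C.$$
The ratio $2\log\Gamma_u(q)/\log\frac1{1-q^2}$ is therefore continuous on $[1,2]\times(-1,1)$, with value $a^2$ at $q=0$. It is everywhere less than $a(u)$. Its upper limit as $|q|\to1$ is at most $0$, uniformly in $u$. Compactness gives $\gamma_1$.

For $s\ge0$ we have $\lambda\kappa/(1+\lambda\kappa)=\lambda a/(1-sa)\ge\lambda a$. So Lemma 1(5) gives $\bar m_t(s)\,\mathrm Ea\le n/(1-s)$. Also $\Pr(1\le u_\lambda(b)\le2)\ge c\tau$. The left side of (3) is thus at most $n/(1-s)-c\gamma_1n$, which proves (3) for small $s_0$ and $\gamma$. □

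## Appendix C. Proof of Lemma 6

Fix $w$, put $r=n/m$, and let $\mathcal N$ be a maximal $r$-separated subset of $S$. For $j\ge1$, comparing volumes shows that the number of points of $\mathcal N$ at angle between $x$ and $x+jr$ from a given point is at most
$$C^n\,j\,(x/r+j)^{n-2}.\tag{15}$$

For $p,p'\in S$, let $\Delta(p,p')$ be the perimeter of the spherical triangle $w,p,p'$, divided by $2\pi$. This is the probability that the three halfspaces do not all agree on an example. We claim that
$$\Pr(Z\text{ has points within }r\text{ of }p\text{ and of }p')\le e^n\,(1-\Delta(p,p')+Cr)^m.\tag{16}$$

Suppose a single point within $r$ of $p$ disagrees with $p$, or has zero margin, on each of $j$ given examples. Then the vector of their margins at $p$ has length at most $2r\|G_p\|$. Here $G_p$ is the $j\times d$ Gaussian matrix of their components orthogonal to $p$, and it is independent of those margins. Bounding Gaussian measure by volume, this event has probability at most
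$$(Cr/\sqrt j)^j\,\mathrm E\|G_p\|^j\le(Cr)^j(1+n/j)^{j/2}\le(Cr)^je^{n/2}.$$
On the event in (16), the examples split into three groups. On the first, $w,p,p'$ agree. The second is a group as above for $p$, and the third is such a group for $p'$. Summing over all splittings, using independence and the multinomial theorem, proves (16).

Take $p=p'$ and sum over the points of $\mathcal N$ at angle more than $C_1\theta-r$ from $w$. By (15), the probability that some $v\in Z$ has $\angle(v,w)>C_1\theta$ is at most
$$e^{Cn-C_1m\varepsilon/2}\sum_{p\in\mathcal N}e^{-m\angle(w,p)/(2\pi)}\le e^{C'n-C_1m\varepsilon/2}\le e^{-Bm\varepsilon}$$
when $C_1$ is large.

For the second assertion, let $j=\lceil m\varepsilon\rceil$. By a Chernoff bound, at least $j$ examples have $z_i\cdot w\le C\theta$, except with probability $e^{-Bm\varepsilon}$. The components orthogonal to $w$ of the first $j$ such examples form a standard Gaussian matrix. Its norm is at most $C\sqrt j$, again except with probability $e^{-Bm\varepsilon}$. Here $C$ depends on $c_1$ and $B$.

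For any $v$ within $C_1\theta$ of $w$, one of these examples then has $z_i\cdot v\le C\theta+CC_1\theta$. Enlarging $C_1$ completes the proof. □

## Appendix D. Proof of Theorem 3(c)

We show that for $m\varepsilon\ge n$,
$$\delta^*(m,\varepsilon)=e^{O(n)}\,(m\varepsilon/n)^{n-2}\,(1-2\varepsilon)^m.\tag{17}$$
With $x=m\log\frac1{1-2\varepsilon}$, this reads $\log(1/\delta^*)=x-(n-2)\log(x/n)+O(n)$. Substituting $x=L+(n-2)\log(1+L/n)\pm C'n$ for a large $C'$ gives part (c). For the lower bound we may assume $L\ge2C'n$, since otherwise it is trivial.

*Lower bound in (17).* Take $\varepsilon'$ slightly larger than $\varepsilon$, and let $(w,w')$ be a uniformly random pair at angle $2\pi\varepsilon'$. Every hypothesis has error more than $\varepsilon$ against at least one of the two.

Let $\deg w$ be the fraction of the points at angle $2\pi\varepsilon'$ from $w$ that lie in $Z$. Let $Z_1\subseteq Z$ be the set of targets against which the output fails. By symmetry,
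$$\mathrm E_{w,w'}\frac{\mathbf 1\{w,w'\in Z\}}{\deg w+\deg w'}\le2\,\mathrm E_{w,w'}\frac{\mathbf 1\{w\in Z_1,\ w'\in Z\}}{\deg w}\le2\sigma(Z_1).$$
We have $2^m\Pr_\circ(w,w'\in Z)=(1-2\varepsilon')^m$. So (1) and Jensen's inequality give
$$\delta^*\ge\frac{(1-2\varepsilon')^m}{4\,\mathrm E_\circ[\deg w\mid w,w'\in Z]}.$$

Let $w''$ be another uniform point at angle $2\pi\varepsilon'$ from $w$. Then $\Delta(w',w'')=2\varepsilon'+\angle(w',w'')/(2\pi)$. So given $w,w'\in Z$, the probability that $w''\in Z$ is at most $e^{-m\angle(w',w'')/(2\pi)}$.

If $e',e''\in S^{n-2}$ are the directions of $w',w''$ from $w$, then $\angle(w',w'')\ge4\varepsilon|e'-e''|$. Also $\Pr(|e'-e''|\le x)\le(Cx)^{n-2}$. The conditional mean of $\deg w$ is therefore at most $(Cn/(m\varepsilon))^{n-2}$. Let $\varepsilon'\downarrow\varepsilon$.

*Upper bound in (17).* The learner outputs the center $o$ of a smallest cap containing $Z$. On $\mathcal G$ this center is unique, and it is a nonnegative combination of the points where $Z$ touches the boundary of the cap. Hence $o\in Z$, and the unit tangent directions from $o$ to these contact points have $0$ in their convex hull.

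Suppose that $\mathcal G$ holds and $t=\angle(o,w)>\theta$. Note that $t\le C_1\theta$. Let $e_1$ be the direction from $o$ to $w$. Choose contact directions $e_2,e_3$ with $e_1\cdot e_2\le0$ and $e_3\cdot(e_1+e_2)\le0$. By convexity, the points $p,p'$ at angle $t$ from $o$ in directions $e_2,e_3$ lie in $Z$.

Put $x_{ij}=|e_i-e_j|/2$ and $x=\min(x_{13},x_{23})$. Our choices give
$$x_{12}^2\ge\tfrac12,\qquad x_{13}^2+x_{23}^2\ge1,\qquad x_{12}\ge1-2x^2.$$
The last inequality holds because $e_3\cdot e_1\le e_3\cdot(e_1-e_2)/2\le x_{12}$, and likewise for $e_3\cdot e_2$.

If $x\le\sin\frac\pi8$, the sum of the three $x_{ij}$ is at least $1-2x^2+x+\sqrt{1-x^2}\ge2+x-2.52x^2$. Otherwise it is at least $\frac1{\sqrt2}+\sin\frac\pi8+\cos\frac\pi8>2.01$. In both cases,
$$x_{12}+x_{13}+x_{23}\ge2+x/100.$$
Since each $x_{ij}\le1$, this also gives $x_{ij}(1-x_{ij})\le x$.

The sides of the triangle $w,p,p'$ are
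$$2\arcsin(x_{ij}\sin t)\ge2t\,x_{ij}-Ct^3x_{ij}(1-x_{ij}).$$
So for small $\varepsilon_0$ its perimeter is $4\theta+\xi$, where $\xi\ge tx/100$. Thus $p'$ is within $2tx\le200\xi$ of $w$ or of $p$. The triangle inequality then gives $|\angle(w,p)-2\theta|\le200\xi$.

Suppose that $(j-1)r\le\xi<jr$, with $r=n/m$, and move $p,p'$ to their nearest points in $\mathcal N$. By (15), there are at most $(Cj)^{2n}(m\varepsilon/n)^{n-2}$ possible pairs. By (16), each contributes probability at most $e^{Cn}(1-2\varepsilon)^me^{-jn/(2\pi)}$. Summing over $j\ge1$ gives the upper bound in (17), because $\mathcal G$ fails with probability at most $3e^{-3m\varepsilon}\le3(1-2\varepsilon)^m$. □

## References

[1] K. Asgari, A. Montanari, B. Saeed, Local minima of the empirical risk in high dimension: general theorems and convex examples, arXiv:2502.01953, 2025.

[2] B. Aubin, F. Krzakala, Y.M. Lu, L. Zdeborová, Generalization error in high-dimensional perceptrons: approaching Bayes error with convex optimization, in: NeurIPS, 2020; arXiv:2006.06560.

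[3] M.-F. Balcan, P.M. Long, Active and passive learning of linear separators under log-concave distributions, in: COLT, 2013; arXiv:1211.1082.

[4] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, Proc. Natl. Acad. Sci. USA 116 (2019) 5451–5460.

[5] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy, Proper learning, Helly number, and an optimal SVM bound, in: COLT, 2020.

[6] E. Bolthausen, A Morita type proof of the replica-symmetric formula for SK, in: Statistical Mechanics of Classical and Disordered Systems, Springer, 2019.

[7] A. Buhot, J.-M. Torres Moreno, M.B. Gordon, Finite size scaling of the Bayesian perceptron, Phys. Rev. E 55 (1997) 7434–7440.

[8] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. EC-14 (1965) 326–334.

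[9] J. Ding, N. Sun, Capacity lower bound for the Ising perceptron, in: STOC, 2019.

[10] R.G. Gallager, A simple derivation of the coding theorem and some applications, IEEE Trans. Inform. Theory 11 (1965) 3–18.

[11] S. Hanneke, The optimal sample complexity of PAC learning, J. Mach. Learn. Res. 17 (38) (2016) 1–15.

[12] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[13] O. Kinouchi, N. Caticha, Learning algorithm that gives the Bayes generalization limit for perceptrons, Phys. Rev. E 54 (1996) R54.

[14] P.M. Long, On the sample complexity of PAC learning half-spaces against the uniform distribution, IEEE Trans. Neural Networks 6 (1995) 1556–1559.

[15] P.M. Long, An upper bound on the sample complexity of PAC-learning halfspaces with respect to the uniform distribution, Inform. Process. Lett. 87 (2003) 229–234.

[16] L. Lovász, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007) 307–358.

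[17] A. Maillard, G. Ben Arous, G. Biroli, Landscape complexity for the empirical risk of generalized linear models, in: Mathematical and Scientific Machine Learning, 2020.

[18] M. Opper, D. Haussler, Generalization performance of Bayes optimal classification algorithm for learning a perceptron, Phys. Rev. Lett. 66 (1991) 2677–2680.

[19] J. Pitman, Probabilistic bounds on the coefficients of polynomials with only real zeros, J. Combin. Theory Ser. A 77 (1997) 279–303.

[20] M.R. Sampford, Some inequalities on Mill's ratio and related functions, Ann. Math. Statist. 24 (1953) 130–132.

[21] E. Subag, The geometry of the Gibbs measure of pure spherical spin glasses, Invent. Math. 210 (2017) 135–209.

[22] L.G. Valiant, A theory of the learnable, Comm. ACM 27 (1984) 1134–1142.
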